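# On the Actuator Margin Needed for Causal Control Allocation under Position and Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract— With rate constraints, a control allocator may fail on a command that the actuators could have produced had it been known in advance. In this paper the worst-case size of this loss is determined up to logarithmic factors, for a constant effectiveness matrix, constant limits and actuators starting at mid-range. Let there be $m$ actuators and $k<m$ virtual controls, and let $r=\min(k,m-k)$. A causal allocator is presented which reproduces every feasible command exactly when the limits are enlarged by a factor $O(\sqrt r\,\log^{7/2}m)$. The factor does not depend on the effectiveness matrix, the limits or the time horizon. For some systems every causal allocator needs a factor $\sqrt r/2$, however much the rate limits are enlarged. For linear allocators the worst-case factor lies between $\Omega(r)$ and $O(r\log^2m)$. A three actuator example shows that sample-by-sample sequential least squares with preset weights admits no such bound.**

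## I. INTRODUCTION

Control allocation distributes a commanded vector of forces and moments among redundant actuators [3]. A common method solves a bound-constrained least squares problem at each sample, and active set algorithms for this purpose were developed by Härkegård [2] and Schofield [1]. The algorithm in [1] is motivated by bounds which change between samples, in particular because of rate constraints.

Rate constraints also cause a difficulty which no solver can remove. The bounds at one sample depend on the solution chosen at the previous one, so an optimal choice now may make a later command unreachable. This path dependence has long been recognized [4], and dynamic allocators have been designed to share the effort between fast and slow actuators [5], [6]. It leaves a basic question about the architecture: how much actuator capability must be given up because the allocator does not know the future command?

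Related questions have been studied for a scalar command in power systems. Li, Shetty, Poolla and Varaiya [7] define a *price of causality* in terms of procurement cost and compute it for a class of battery fleets. Angeli, Dong and Strbac [8] show that causal dispatch can be impossible for partially available storage. Convex body chasing [9], [10] treats vector decisions, but bounds the total movement rather than each position and rate at each sample. No earlier bound is known to the author for vector commands which depends only on the dimensions of the system.

Such a bound is proved here for constant effectiveness matrices and limits. Up to powers of $\log m$, the worst-case enlargement of the limits is $\sqrt r$ for general allocators and $r$ for linear ones, where $r$ is the smaller of the number of virtual controls and the degree of redundancy (Theorems 1–3).

Several known ideas are used. The matrix estimates combine displacement structure [11] with the dyadic splitting of the Rademacher–Menshov inequality. Positions are controlled with Spencer's hyperbolic cosine potential [12], and rates with a dyadic martingale estimate as in [13]. The decomposition of a command over time scales resembles $K$-divisibility in interpolation theory [14]. The lower bound adapts the hidden sign argument of [9].

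## II. CONTROL ALLOCATION WITH RATE CONSTRAINTS

The actual controls $u(t)\in\mathbb R^m$ and virtual controls $v(t)\in\mathbb R^k$ are related by $v=Bu$, where $B$ is constant and has rank $k$, with $1\le k<m$. Put

$$n=m-k,\qquad r=\min(k,n),\qquad L=\log_2(2m).$$

The letter $C$ denotes absolute constants. Each actuator is shifted and scaled to have range $[-1,1]$, and has a rate limit $\rho_i>0$ per sample. Signals are indexed by the integers and vanish for $t\le0$. Write $\Delta u(t)=u(t+1)-u(t)$.

A trajectory has *margins* $(\alpha,\beta)$ if

$$|u_i(t)|\le\alpha,\qquad |\Delta u_i(t)|\le\beta\rho_i\qquad\text{for all } i,t. \tag{1}$$

A command $v$ is *feasible* if $v=Bu^*$ for some $u^*$ with margins $(1,1)$. Here $u^*$ may depend on the whole of $v$. A *causal allocator* maps $v$ to a trajectory $u$ with $Bu=v$, such that $u(t)$ depends only on the values $v(s)$, $s\le t$. It has margins $(\alpha,\beta)$ if its output satisfies (1) for every feasible command. After rescaling, an allocator with margins $(\alpha,\alpha)$ respects the true limits on every command that could be produced with a fraction $1/\alpha$ of the ranges and rates.

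Let $\tau_i\ge1$ be the power of two satisfying $1/\tau_i<\min(\rho_i,2)\le2/\tau_i$, and let $D=\operatorname{diag}(\tau_i)$. Define

$$Z(h)=\{Bz:\ |z_i|\le2\min(1,h/\tau_i)\ \text{for all } i\}.$$

These sets are convex, symmetric and increasing in $h$, and $Z(2h)\subset2Z(h)$. Every feasible command satisfies

$$v(t)-v(s)\in Z(|t-s|)\qquad\text{for all } s,t. \tag{2}$$

The upper bounds use only (2), which is assumed throughout Sections III and IV.

## III. LINEAR ALLOCATION

In this section the null space of $B$ is divided into levels, each with its own time scale. The resulting linear allocator is the starting point for Section IV.

### A. Modes and Levels

Fix weights $\pi_i\ge1/(2m)$ with sum one. Let $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$, and let $\pi(F)=\sum_{i\in F}\pi_i$. The singular value decomposition of $D$ restricted to $\ker B$ gives an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $\ker B$ and orthonormal vectors $\psi_1,\dots,\psi_n$ with

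$$D\varphi_a=\sigma_a\psi_a,\qquad\sigma_a\ge1.$$

Let $h_1<\dots<h_J$ be the distinct values of $2^{\lfloor\log_2\sigma_a\rfloor}$, so that $J\le n$. *Level* $j$ consists of the modes $a$ with $h_j\le\sigma_a<2h_j$. Define $m\times k$ matrices $P$, $Q$ and $T_j$ by

$$
\begin{aligned}
PBz&=z-\sum_a\varphi_a\langle\varphi_a,z\rangle,\qquad
QBz=z-\sum_a\varphi_a\frac{\langle\psi_a,Dz\rangle}{\sigma_a},\\
T_jBz&=\sum_{a\in\text{level }j}\varphi_a\Big(\frac{\langle\psi_a,Dz\rangle}{\sigma_a}-\langle\varphi_a,z\rangle\Big).
\end{aligned}\tag{3}
$$

The right-hand sides vanish for $z\in\ker B$, so these matrices are well defined. The matrices $P$ and $Q$ are the pseudo-inverses which minimize weighted positions and weighted rates. They satisfy $BP=BQ=I$, $BT_j=0$ and $P=Q+\sum_jT_j$.

Each level keeps a *forecast* $f_j(t)\in\mathbb R^k$ of the command. The forecast is affine between consecutive multiples of $h_j$, called its *knots*. Its value at a knot $\kappa$ is chosen at time $\kappa-h_j$ as

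$$f_j(\kappa)=v(\kappa-h_j)+b_j(\kappa), \tag{4}$$

where $b_j(\kappa)$ is a bias. The signal

$$w=Qv+\sum_jT_jf_j=Pv+\sum_jT_j(f_j-v) \tag{5}$$

is causal and satisfies $Bw=v$. The first form will be used for rates and the second for positions.

### B. Gain Estimates

Below, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

*Lemma 1:* Let $D_1,D_2$ be positive diagonal matrices such that every diagonal entry of one is at most half of every diagonal entry of the other. If $\|W\|\le1$ and $D_1^2W-WD_2^2$ has rank at most $2k$, then $\|W\|_F\le3\sqrt k$.

*Proof:* After transposing, assume that $D_1$ is the smaller. The matrix $W'=W-D_1^2WD_2^{-2}$ has rank at most $2k$ and norm at most $5/4$. Hence $\|W\|_F\le\|W'\|_F+\frac14\|W\|_F\le\frac54\sqrt{2k}+\frac14\|W\|_F$. ■

Let $\Pi=\operatorname{diag}(\pi_i)$ and $\Lambda=\operatorname{diag}(\sigma_a)$. Let each of $X,Y$ be one of the two matrices with columns $\Pi^{1/2}\varphi_a$ or $\Pi^{1/2}\psi_a$. Both matrices have orthonormal columns. For a function $\chi$ with $|\chi|\le1$, put $M_\chi=X\chi(\Lambda)Y^T$.

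*Lemma 2:* Let $\chi_1,\chi_2,\dots$ be finitely many functions, bounded by one in absolute value, with disjoint supports. Then

$$\sum_{i,l}\sqrt{\pi_i\pi_l}\,\Big(\sum_jM_{\chi_j}(i,l)^2\Big)^{1/2}\le C\sqrt r\,L. \tag{6}$$

If $\chi_j$ is supported in $[h_j,2h_j)$ for each $j$, then also

$$\sum_j\sum_{i,l}\sqrt{\pi_i\pi_l}\,|M_{\chi_j}(i,l)|\le CrL^2. \tag{7}$$

*Proof:* The vectors $D^2\varphi_a-\sigma_a^2\varphi_a$ are orthogonal to $\ker B$, so they span at most $k$ dimensions. Multiplying them by $D/\sigma_a$ gives the same statement about dimension for $D^2\psi_a-\sigma_a^2\psi_a$. Thus $D^2X-X\Lambda^2$ and $D^2Y-Y\Lambda^2$ have rank at most $k$. Consequently

$$D^2M_\chi-M_\chi D^2=(D^2X-X\Lambda^2)\chi(\Lambda)Y^T-X\chi(\Lambda)(D^2Y-Y\Lambda^2)^T$$

has rank at most $2k$. Call a maximal set of actuators with equal $\tau_i$ a *group*. Two block estimates hold.

(i) If every $\tau_i$, $i\in F$, is less than every $\tau_l$, $l\in F'$, then the blocks $F\times F'$ and $F'\times F$ of $M_\chi$ have Frobenius norm at most $3\sqrt k$. This follows from Lemma 1, since the $\tau_i$ are powers of two.

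(ii) For a group $F$, the off-diagonal part of the block $F\times F$ has Frobenius norm at most $2\sqrt k$. To see this, let $\tau$ be the common value on $F$, and let $z\in\ker B$ be supported on $F$. Then $\sigma_a^2\langle\varphi_a,z\rangle=\langle D\varphi_a,Dz\rangle=\tau^2\langle\varphi_a,z\rangle$. So $z=\sum\zeta_a\varphi_a$, summed over the modes with $\sigma_a=\tau$, and applying $D/\tau$ gives $z=\sum\zeta_a\psi_a$. Hence $M_\chi\Pi^{1/2}z=\chi(\tau)\Pi^{1/2}z$. Such vectors have codimension at most $k$ in $\mathbb R^F$. The block minus $\chi(\tau)I$ therefore has rank at most $k$ and norm at most two.

To prove (6), let $\chi=\sum_j\varepsilon_j\chi_j$ with independent random signs $\varepsilon_j$. Then $|\chi|\le1$, and the inner sum in (6) equals $\mathbb E\,M_\chi(i,l)^2$. By the Cauchy–Schwarz inequality, any set of entries in a block $F\times F'$ contributes at most $\sqrt{\pi(F)\pi(F')}$ times the largest possible Frobenius norm of those entries. Applied to the whole matrix, this gives the bound $\sqrt n$.

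For a bound in terms of $k$, the diagonal entries contribute at most one. The other entries within groups contribute at most $2\sqrt k$, by (ii). Now halve the ordered list of groups recursively. Any two distinct groups are separated at exactly one node. By (i), a node with halves $F,F'$ contributes at most $3\sqrt k\,\pi(F\cup F')$. The nodes at one depth are disjoint, and there are at most $L$ depths. This proves (6).

The left side of (7) is at most $\sum_j\|M_{\chi_j}\|_F\le n$. For a bound in terms of $k$, call $i$ *near* level $j$ if $\tau_i\in\{h_j,2h_j\}$, and *far* otherwise. Let $F_j$ be the near set, so that $\sum_j\pi(F_j)\le2$. Let $\xi_{ij}$ be the Euclidean norm of row $i$ of $X$ restricted to level $j$, and put $s_j=\sum_{i\notin F_j}\sqrt{\pi_i}\,\xi_{ij}$. Define $\xi'_{ij}$ and $s'_j$ from $Y$ in the same way.

Recursive halving of the ordered values $\tau_i,h_j$ partitions the pairs $(i,j)$ with $\tau_i<h_j$ into at most $L+1$ families of rectangles. The rectangles of one family have disjoint sets of actuators and disjoint sets of levels. The pairs with $\tau_i>2h_j$ are partitioned likewise, using the values $\tau_i,2h_j$. Lemma 1 applies to the block of $X$ belonging to each rectangle. A rectangle with actuator set $F$ therefore contributes to $s$ a vector of squared norm at most $9k\pi(F)$. It follows that $\|s\|_2\le6(L+1)\sqrt k$, and the same holds for $s'$.

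In (7), the pairs with both indices far contribute at most $\sum_js_js_j'\le CkL^2$. Column $l$ of $M_{\chi_j}$ has norm at most $\xi'_{lj}$, and row $i$ has norm at most $\xi_{ij}$. So the pairs with one near index contribute at most $\sum_j\sqrt{\pi(F_j)}(s_j+s_j')\le C\sqrt kL$. By (i) and (ii), the pairs with both indices near contribute at most $C\sqrt k\sum_j\pi(F_j)$. ■

For an interval $A$ of levels, let $T_A=\sum_{j\in A}T_j$, and let $h'$ and $h''$ be the smallest and largest $h_j$, $j\in A$. Define the position and rate gains

$$p_{A,i}=\max_{y\in Z(h')}|(T_Ay)_i|,\qquad q_{A,i}=\frac1{h''}\max_{y\in Z(h'')}|(DT_Ay)_i|.$$

Write $p_{j,i},q_{j,i}$ when $A=\{j\}$. Also put $p_{0,i}=\max_{y\in Z(\infty)}|(Py)_i|$ and $q_{0,i}=\max_{y\in Z(1)}|(DQy)_i|$.

*Lemma 3:* For every family $\mathcal A$ of disjoint intervals of levels,

$$\sum_i\pi_i\Big[p_{0,i}+q_{0,i}+\Big(\sum_{A\in\mathcal A}p_{A,i}^2\Big)^{1/2}+\Big(\sum_{A\in\mathcal A}q_{A,i}^2\Big)^{1/2}\Big]\le C\sqrt r\,L. \tag{8}$$

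Moreover $\sum_i\pi_i\sum_{j=1}^J(p_{j,i}+q_{j,i})\le CrL^2$, and $\|T_jy\|_\pi\le4$ for $y\in Z(h_j)$.

*Proof:* A point of $Z(h)$ has the form $Bz$ with $\|z\|_\infty\le2$ and $\|Dz/h\|_\infty\le2$. Summing over the modes in $A$, equation (3) gives

$$
\begin{aligned}
T_ABz&=\sum_a\frac{h'}{\sigma_a}\varphi_a\langle\psi_a,Dz/h'\rangle-\sum_a\varphi_a\langle\varphi_a,z\rangle,\\
\frac{DT_ABz}{h''}&=\sum_a\psi_a\langle\psi_a,Dz/h''\rangle-2\sum_a\frac{\sigma_a}{2h''}\psi_a\langle\varphi_a,z\rangle.
\end{aligned}
$$

Each sum applies an operator $\Pi^{-1/2}M_\chi\Pi^{1/2}$, with $|\chi|\le1$ and $\chi$ supported in $[h',2h'')$. The absolute sum of row $i$ of this operator, multiplied by $\pi_i$, is $\sum_l\sqrt{\pi_i\pi_l}|M_\chi(i,l)|$. Similarly, $PBz$ and $DQBz$ are obtained from $z$ and $Dz$ by subtracting such a term with $\chi=1$. Minkowski's inequality and (6) give (8), and (7) gives the second claim. The last claim follows from the first displayed formula and orthonormality. ■

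### C. Choice of Weights

Lemma 3 bounds weighted averages over the actuators. The next lemma turns these into bounds for every actuator.

*Lemma 4:* Let $K>0$. Suppose that for every choice of $\pi$ there are a causal allocator and a vector $\gamma\ge0$ with $\sum_i\pi_i\gamma_i\le K$, such that $|u_i|\le\gamma_i$ and $\tau_i|\Delta u_i|\le\gamma_i$ whenever (2) holds. Then a convex combination of at most $m+1$ of these allocators satisfies (1) with $\alpha=\beta=3K$ whenever (2) holds.

*Proof:* Let $\mathcal G$ be the convex hull of the vectors $\gamma$, plus the nonnegative orthant. If $(3K,\dots,3K)\notin\mathcal G$, separation gives a probability vector $\omega$ with $\omega^T\gamma\ge3K$ on $\mathcal G$. But the weights $\pi_i=(\omega_i+1/m)/2$ give a vector with $\omega^T\gamma\le2K$, a contradiction. By Carathéodory's theorem, some convex combination of $m+1$ of the vectors has all entries at most $3K$. The same combination of allocators is causal, satisfies $Bu=v$ and obeys the combined bounds. Finally, $1/\tau_i<\rho_i$. ■

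**Theorem 1:** For every $B$ and $\rho$ as in Section II there is a linear causal allocator with margins $\alpha=\beta=CrL^2$.

*Proof:* Take $u=w$ with zero biases. By (2) and (4), $f_j-v\in2Z(h_j)$ and $\Delta f_j\in Z(h_j)/h_j$. Then (5) gives $|u_i|\le p_{0,i}+2\sum_{j\ge1}p_{j,i}$ and $\tau_i|\Delta u_i|\le q_{0,i}+\sum_{j\ge1}q_{j,i}$. Apply Lemmas 3 and 4. ■

## IV. MODIFICATIONS

In the linear allocator the contributions of all levels may add up in one actuator. Two modifications replace these sums by square sums. First, each forecast is biased against the position error already committed by slower levels. Second, slow levels are paused at the rare samples where the rates add up, and the omitted motion is made good gradually.

**Biases.** For $1\le j\le J$, let $2^{\nu(j)}$ be the largest power of two dividing $j$. Put

$$j^-=j-2^{\nu(j)},\qquad A_j=\{l\le J:\ j\le l<j+2^{\nu(j)}\}.$$

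The levels with a given value of $\nu(j)$ form a *class*. There are at most $L$ classes, and the intervals $A_j$ within a class are disjoint. Let $f_0=v$ and $c_0=0$, and let $c_j=c_{j^-}+2$. Then $c_j$ is twice the number of ones in the binary expansion of $j$, so $c_j\le2L$.

The chain $l,l^-,l^{--},\dots$ contains $j$ exactly when $l\in A_j$. Telescoping along these chains gives

$$\sum_lT_l(f_l-v)=\sum_jT_{A_j}(f_j-f_{j^-}). \tag{9}$$

Write $l\succ j$ if $l>j$ and $\nu(l)=\nu(j)$, and define

$$E_j=\sum_{l\succ j}T_{A_l}(f_l-f_{l^-}).$$

If $l\succ j$ then $l^->j$. Thus $E_j$ involves only slower levels. It is affine between the knots of level $j$, and $E_j(\kappa)$ is known at time $\kappa-h_j$. Put

$$d_{ji}=4L\,p_{A_j,i},\qquad V_{\nu i}=1+\Big(\sum_{\nu(j)=\nu}d_{ji}^2\Big)^{1/2},\qquad \eta_{\nu i}=\frac{\sqrt L}{V_{\nu i}}.$$

With $\nu=\nu(j)$, the bias at the knot $\kappa$ is

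$$
\begin{aligned}
g_i&=\frac{\sinh(\eta_{\nu i}E_{j,i}(\kappa))\,\tanh(\eta_{\nu i}d_{ji})}{d_{ji}\prod_{l\succ j}\cosh(\eta_{\nu i}d_{li})},\\
b_j(\kappa)&=-2c_j\,B\operatorname{diag}\big(\min(1,h_j/\tau_i)\big)\operatorname{sign}(B^TT_{A_j}^Tg).
\end{aligned}\tag{10}
$$

Here $g_i=0$ if $d_{ji}=0$, and $\operatorname{sign}0=0$. This bias minimizes $g^TT_{A_j}b$ over $b\in c_jZ(h_j)$. Downward induction on $j$ shows that all forecasts vanish for $t\le0$.

**Pausing.** Let $\mathcal D_\nu$ be the family of *dyadic* intervals $\{a2^\nu+1,\dots,(a+1)2^\nu\}$ contained in $\{1,\dots,J\}$. Put

$$U_i=\sum_\nu\Big(\sum_{A\in\mathcal D_\nu}q_{A,i}^2\Big)^{1/2},\qquad\theta_i=100L^{3/2}U_i,\qquad S_j=\sum_{l\le j}DT_l\Delta f_l,$$

with $S_0=0$. The value $S_j(t)$ is called *acceptable* if $|S_{j,i}(t)|\le\theta_i$ for all $i$. Both modifications are combined in Algorithm 1.

> **Algorithm 1:** Causal allocator for weights $\pi$
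>
> Start with zero forecasts and zero lag states $e_j\in\mathbb R^m$.
>
> **For** $t=0,1,2,\dots$:
> 1. Read $v(t)$.
> 2. For $j=J,\dots,1$: if $h_j$ divides $t$, set $f_j(t+h_j)$ by (4) and (10).
> 3. Apply $u(t)=w(t)-\sum_je_j(t)$, with $w$ given by (5).
> 4. Let $j(t)$ be the largest $j\ge0$ for which $S_j(t)$ is acceptable.
> 5. For each $j$, set $e_j(t+1)=(1-1/h_j)e_j(t)+\mathbf 1_{j>j(t)}\,T_j\Delta f_j(t)$.

The algorithm is causal. Since $Be_j=0$, it satisfies $Bu=v$ at every sample.

### A. Position Properties

*Lemma 5:* For all $i$ and $t$, $\;|w_i(t)|\le p_{0,i}+2\sqrt L\sum_\nu V_{\nu i}$.

*Proof:* Fix a class $\nu$ and write $\eta_i=\eta_{\nu i}$. For $j$ in this class define the convex function

$$\Phi_j(E)=\sum_i\frac{\cosh(\eta_iE_i)}{\prod_{l\succ j}\cosh(\eta_id_{li})}.$$

Let $\Phi_j^+$ be the same function with the factor $l=j$ included in each product. For $|y|\le d$ with $d>0$, convexity gives $\cosh(x+y)\le\cosh x\cosh d+(y/d)\sinh x\sinh d$. Hence, with $g$ as in (10),

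$$\Phi_j^+(E_j(\kappa)+\delta)\le\Phi_j(E_j(\kappa))+g^T\delta\qquad\text{if } |\delta_i|\le d_{ji}\text{ for all } i. \tag{11}$$

Suppose that $\Phi_j(E_j)\le m$ at all times. This holds for the largest $j$ in the class, where $E_j=0$. Let $t$ lie between two consecutive knots of level $j$, and let $\kappa$ be either of them. Then $\kappa-h_j\in[t-2h_j,t]$.

By (4), $f_{j^-}(t)$ is a convex combination of points $v(s)+b$ with $s\in[t-2h_j,t]$ and $b\in c_{j^-}Z(h_j)$. This is also true when $j^-=0$. By (2), $v(s)-v(\kappa-h_j)\in2Z(h_j)$. Therefore

$$f_{j^-}(t)=v(\kappa-h_j)+y\quad\text{for some } y\in c_jZ(h_j).$$

The vector $\delta=T_{A_j}(f_j(\kappa)-f_{j^-}(t))=T_{A_j}(b_j(\kappa)-y)$ satisfies $|\delta_i|\le2c_jp_{A_j,i}\le d_{ji}$. By the choice of the bias, $g^T\delta\le0$. So (11) gives

$$\Phi_j^+\big(E_j(\kappa)+T_{A_j}(f_j(\kappa)-f_{j^-}(t))\big)\le m$$

at both knots. Both $E_j$ and $f_j$ are affine between these knots, so by convexity the inequality also holds with $t$ in place of $\kappa$. This is the induction hypothesis for the next lower level of the class.

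At the end of the induction, the total contribution $E$ of the class to (9) satisfies

$$\cosh(\eta_iE_i)\le m\prod_{\nu(l)=\nu}\cosh(\eta_id_{li})\le m\,e^{L/2}.$$

Thus $|E_i|\le2L/\eta_i=2\sqrt L\,V_{\nu i}$. Summing over the classes and using (5) and (9) proves the lemma. ■

### B. Rate Properties

For a power of two $h$, an *$h$-block* is a set of samples $\{ah,\dots,(a+1)h-1\}$. Azuma's inequality [15] will be used in the following form. If martingale differences are bounded by constants whose squares sum to at most $V^2$, their sum exceeds $\lambda V$ in absolute value with probability at most $2e^{-\lambda^2/2}$.

*Lemma 6:* In every $h_j$-block, the fraction of samples at which $S_j$ is not acceptable is at most $(2m)^{-8}$.

*Proof:* Let $\mathbb E_h$ replace a signal by its averages over $h$-blocks. Choose $t$ uniformly in the given block. The operators $\mathbb E_h$, $h\le h_j$, are then the conditional expectations of a filtration. Put $\bar v_l=\mathbb E_{h_l}\Delta v$, which takes values in $Z(h_l)/h_l$ by (2). Write

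$$S_j=\sum_{l\le j}y_l+\sum_{l\le j}DT_l\bar v_l,\qquad y_l=DT_l(\Delta f_l-\bar v_l). \tag{12}$$

Consider the first sum. On an $h_l$-block, $\Delta f_l-\bar v_l$ is constant and equals the increment of $f_l-v$ across the block, divided by $h_l$. At the knots, $f_l-v\in(1+c_l)Z(h_l)\subset3LZ(h_l)$. By telescoping,

$$|(\mathbb E_hy_l)_i|\le6L\,q_{l,i}\,h_l/h\qquad(h\ge h_l),$$

while $\mathbb E_hy_l=y_l$ for $h\le h_l$. Expand the first sum into its mean, obtained with $\mathbb E_{h_j}$, and the martingale differences obtained with $\mathbb E_h-\mathbb E_{2h}$ for $h<h_j$. Coordinate $i$ of the term indexed by $h\le h_j$ is bounded by $9L\sum_{h_l\le h}q_{l,i}h_l/h$. By Young's convolution inequality, these bounds have Euclidean norm at most $18L(\sum_lq_{l,i}^2)^{1/2}\le18LU_i$.

For the second sum, write $\{1,\dots,j\}$ as a disjoint union of dyadic intervals of distinct lengths. For a dyadic interval $A$, induction on its length gives

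$$\sum_{l\in A}T_l\bar v_l=T_A\bar v_{\max A}+\sum_{A'}T_{A'_1}(\bar v_{\max A'_1}-\bar v_{\max A'}). \tag{13}$$

Here $A'$ runs over the dyadic subintervals of $A$ with at least two elements, and $A_1'$ is the lower half of $A'$. After multiplication by $D$, the first terms in (13) contribute at most $\sum_Aq_{A,i}\le U_i$ to coordinate $i$.

The signal $\bar v_{\max A'}$ is a conditional expectation of $\bar v_{\max A_1'}$. The term belonging to $A'$ is therefore bounded by $2q_{A_1',i}$ after multiplication by $D$. The intervals $A'$ of a fixed length are disjoint, so their terms, ordered from slow to fast, are martingale differences.

Coordinate $i$ of (12) is thus the sum of a term bounded by $(18L+1)U_i$ and at most $L+1$ martingales. The values of $V$ for these martingales add up to at most $(18L+2)U_i$. Apply Azuma's inequality with $\lambda=4\sqrt L$. Except with probability $2m(L+1)e^{-8L}\le(2m)^{-8}$, every coordinate satisfies

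$$|S_{j,i}|\le\big(18L+1+4\sqrt L(18L+2)\big)U_i\le\theta_i.\qquad■$$

**Theorem 2:** For every $B$ and $\rho$ as in Section II there is a causal allocator with margins

$$\alpha=\beta=C\sqrt r\,L^{7/2}.$$

It is a convex combination of at most $m+1$ copies of Algorithm 1, and the margins hold for every command satisfying (2).

*Proof:* Fix $\pi$. By (4), $h_j\Delta f_j\in(1+2c_j)Z(h_j)$, so Lemma 3 gives $\|T_j\Delta f_j\|_\pi\le20L/h_j$. If $j>j(t)$, then $S_j(t)$ is not acceptable. By Lemma 6, the state $e_j$ receives an input at no more than $(2m)^{-8}h_j$ samples of each $h_j$-block. Over each complete block, earlier inputs decay by a factor at most $e^{-1}$. Hence

$$\|e_j\|_\pi\le20L(2m)^{-8}(1+1+e^{-1}+e^{-2}+\cdots)\le60L(2m)^{-8}.$$

The state $e_j$ lies in the span of level $j$, so $\|De_j\|_\pi\le2h_j\|e_j\|_\pi$. Since $\|\cdot\|_\infty\le\sqrt{2m}\,\|\cdot\|_\pi$, $J\le m$ and $m\ge2$, it follows that

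$$\sum_j\|e_j\|_\infty\le1,\qquad\sum_j\|De_j/h_j\|_\infty\le1.$$

Steps 3 and 5 of the algorithm give

$$D\Delta u(t)=DQ\Delta v(t)+S_{j(t)}(t)+\sum_jDe_j(t)/h_j.$$

Together with Lemma 5, this shows that

$$|u_i|\le1+p_{0,i}+2\sqrt L\sum_\nu V_{\nu i},\qquad\tau_i|\Delta u_i|\le1+q_{0,i}+\theta_i.$$

By (8), $\sum_i\pi_iV_{\nu i}\le C\sqrt rL^2$ for each of the at most $L$ classes, and $\sum_i\pi_iU_i\le C\sqrt rL^2$. Both bounds therefore have $\pi$-average at most $C\sqrt rL^{7/2}$. Lemma 4 completes the proof. ■

### C. Properties Relevant to Real-Time Use

The weights, matrices and thresholds are fixed offline. The online work consists of matrix products, hyperbolic functions, signs and comparisons. The number of these operations per sample is polynomial in $m$, and no optimization problem is solved iteratively.

Condition (2) also gives the upstream controller a specification involving only pairs of command values. It is necessary for feasibility. By Theorem 2, it is sufficient for causal allocation once the limits are enlarged by the stated factor.

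## V. EXAMPLES

### A. Three Actuator Example

Consider the sequential least squares formulation in [1], with zero desired control and with the rate constraints included in the bounds. When the command can be met, it minimizes $\sum_i\omega_iu_i^2$ subject to

$$Bu=v(t),\qquad|u_i|\le1,\qquad|u_i-u_i(t-1)|\le\rho_i.$$

*Proposition 1:* For all positive weights $\omega_1,\omega_2,\omega_3$ and every $\varepsilon\in(0,1)$, there are a system with $k=1$, $m=3$ and a command with the following properties. The command is produced by a trajectory with margins $(\varepsilon,\varepsilon)$, but sequential least squares incurs a nonzero allocation error.

*Proof:* Let $\delta_2=\varepsilon/4$ and $\delta_3=\varepsilon\delta_2/2$. Let $R=\ell\delta_2$, where $\ell$ is an integer so large that $\varepsilon R>2\max(1,\omega_2/\omega_1,\omega_3/\omega_1)$. Take $B=(1,R,4R/\varepsilon)$ and work with the outputs $x_i=B_iu_i$. Choose $\rho$ so that their rate limits are $2,\delta_2,\delta_3$.

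Put $\mu=\varepsilon\delta_3/(\delta_2+\delta_3)$ and $N_0=0$. Let $s_t=1$ if $N_{t-1}\le\mu t$ and $s_t=-1$ otherwise, and let $N_t=N_{t-1}+s_t$. Then $|N_t-\mu t|\le1$. Until $N_t$ first reaches $\ell$, the command is

$$v(t)=(\delta_2+\delta_3)N_t+s_t\varepsilon/2.$$

It then rises by $\varepsilon\delta_2$ per sample for $\ell$ samples, and remains constant afterwards.

In the first phase the command is produced by $x_2=0$, $x_3=\varepsilon\delta_3t\le4R$ and $|x_1|\le\varepsilon$. In the second phase it is produced by moving $x_2$ alone. This trajectory has margins $(\varepsilon,\varepsilon)$.

The least squares solution in the first phase is $x=(s_t\varepsilon/2,\ \delta_2N_t,\ \delta_3N_t)$, by induction on $t$. Indeed, this point satisfies the constraints, and $x_2,x_3$ have moved at full rate in direction $s_t$. After $x_1$ is eliminated, the choice of $R$ makes both partial derivatives of the cost have sign $-s_t$. The point is therefore the unique optimum.

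The first phase thus ends with $x_2=R$, at its position limit. In the second phase the total output can rise by at most $1+\delta_3\ell=1+\varepsilon R/2$. The command rises by $\varepsilon R$, which is larger. ■

By contrast, Theorem 2 handles all such commands for $m=3$ once $\varepsilon$ is below an absolute constant.

### B. Lower Bounds

One known result is needed [16]. There is an absolute constant $c\in(0,1]$ such that, for every $r$, some $r\times\lceil cr\rceil$ matrix $G$ with entries $\pm1$ satisfies

$$\|Gx\|_1\ge cr\|x\|_2\qquad\text{for all } x. \tag{14}$$

**Theorem 3:** Let $\beta\ge1$.

(a) For all $1\le k<m$ there is a system on which every causal allocator with margins $(\alpha,\beta)$ has $\alpha\ge\sqrt r/2$.

(b) For all $1\le k<m$ there is a system on which every linear causal allocator with margins $(\alpha,\beta)$ has $\alpha\ge\frac34c^2r$.

(c) For $k=2^r$ and $m=2^r+r$ there is a system on which every causal allocator with margins $(\alpha,\beta)$ has $\alpha\ge3r/4$.

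*Proof:* Let $G$ have columns $G_1,\dots,G_d$ and entries in $[-1,1]$, and take $B=(I\ \ G)$. The actuators belonging to $I$ are *fast*, with rate limit $2$. The *slow* actuator belonging to $G_j$ has rate limit $1/H_j$, where the integers $H_j$ satisfy $H_j\ge4\beta(1+\sum_{l>j}H_l)$. Put $t_0=0$ and $t_j=H_1+\dots+H_j$. For $s\in\{\pm1\}^d$ consider the command

$$v(t)=\sum_{j:\,t_j\le t}s_jG_j.$$

This command is feasible. Slow actuator $j$ moves at constant rate from $0$ at time $t_{j-1}$ to $s_j$ at time $t_j$, and then stays there. The fast actuators cancel its effect before time $t_j$ and return to zero at time $t_j$.

For a causal allocator, let $y_j$ be the position of slow actuator $j$ at time $t_j-1$, and let $z_j$ be its position at time $t_d$. Then $y_j$ depends only on $s_1,\dots,s_{j-1}$, and the rate margin gives $|z_j-y_j|\le1/4$. At time $t_d$ the fast actuators must equal $G(s-z)$, so

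$$\alpha\ge\|G(s-z)\|_\infty.$$

Choose the signs successively so that $s_jy_j\le0$. Then $|s_j-z_j|\ge3/4$ for every $j$.

For (a), take the $r\times r$ matrix $G_{ab}=\cos(2\pi ab/r-\pi/4)$. Its columns are orthogonal with squared norm $r/2$. Hence $\alpha\ge\|G(s-z)\|_2/\sqrt r\ge\frac34\sqrt{r/2}\ge\sqrt r/2$.

For (c), let the rows of $G$ be all sign vectors of length $r$. Then $\alpha\ge\|s-z\|_1\ge3r/4$.

For (b), take $G$ from (14). The vectors $y$ and $z$ are now linear in $s$. The coefficient of $s_j$ in $y_j$ is zero. Its coefficient in $z_j-y_j$ has magnitude at most $1/4$, since $|z_j-y_j|\le1/4$ for all $s$. Thus $s-z=\Gamma s$ for a matrix with $|\Gamma_{jj}|\ge3/4$. By (14), every column of $G\Gamma$ has $\ell_1$ norm at least $\frac34cr$. Some row therefore has $\ell_1$ norm at least $\frac34cd\ge\frac34c^2r$. Choose $s$ to match the signs of that row.

The systems in (a) and (b) have $r$ virtual controls and nullity at most $r$. Adding a decoupled actuator with its own virtual control increases $k$ without changing the nullity. Replacing a fast actuator by two copies, each with half of its column, increases the nullity without changing $k$. An allocator for the enlarged system gives one for the original with the same margins, by averaging the copies. All pairs $(k,m)$ are reached in this way. ■

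### C. Discussion

Theorems 2 and 3 determine the worst-case margin within a factor $O(\log^{7/2}m)$. Part (c) of Theorem 3 shows that some logarithmic factor is necessary, since there $r$ is of order $\sqrt{r\log m}$. For $m=2k$ with $k$ large, the nonlinear allocator has a smaller worst-case margin than every linear one, including linear dynamic allocators.

The results have several limits. The constants are large, and the lower bound examples have widely spread rate limits. The weights in Lemma 4 are obtained by an existence argument. Proposition 1 does not cover weights tuned to the particular system. Margins are measured about the middle of each range, and $B$ and the physical limits are constant, so the friction-dependent brake constraints of [1] are not covered. Whether the dependence on $m$ can be removed for each fixed $k$ is not settled here.

## VI. CONCLUSIONS

The cost of allocating without knowledge of future commands has been determined up to logarithmic factors, for constant position and rate constraints and a constant effectiveness matrix. In the worst case it grows as the square root of the smaller of the number of virtual controls and the degree of redundancy. Linear allocators pay the square of this amount, again up to logarithms. Exact sample-by-sample least squares with preset weights gives no guarantee in terms of the dimensions. The key feature of the proposed allocator is the treatment of each time scale of the null space at its own update rate, with each forecast biased against the errors of slower levels.
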